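# Disempowerment through a Safeguard: Control Loss when Reliance is Lowered

Claude

*Autonomous unpublished manuscript*

## Abstract

A person who relies less on an untrusted advisor seems safer. Oberman (2026) proves this for an advice channel with reliance frozen, and proposes caps and memory resets as safeguards. We ask whether lowering reliance still helps when the human's guarantee is computed with reliance moving. If reliance decays at any positive rate, every periodic monotone rule that lowers it either never acts, shuts the channel, or backfires completely: in some task the guarantee is nearly 1 without the rule and nearly 0 with it. Clipping reliance at a cap and resetting it are both of the third kind. A one-time difference in reliance is much milder. Granted an echo that builds no reliance, the largest amount by which higher initial reliance can raise the guarantee, over all tasks and horizons, is asymptotic to $\sqrt{\bar\eta\ln(1/\bar\eta)/(4\pi)}$ as the cultivation rate $\bar\eta$ tends to zero. Under the same condition, a cap enforced by withholding messages never backfires. In a closed-form example a reset takes the guarantee from above 0.99 to below 0.01.

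## 1 Introduction

Suppose a person consults an AI that may be working against them, and someone outside the conversation can make the person less inclined to listen. The intervention looks free of risk, since it only weakens the adversary. But an adversary may have to earn reliance by giving good advice, and good advice is costly to it when the person acts on it. A person who is barely listening lets it earn that reliance cheaply. Can lowering reliance leave the person with less control, and by how much?

The boxing tradition seeks safety by allowing an AI only to answer questions (Armstrong, Sandberg, and Bostrom 2012). Oberman (2026) tests that idea in a model where the probability $\varepsilon_t$ of following advice is moved by the advice itself. There, the human's power is what they can guarantee against every oracle, and a monotonicity lemma shows that it declines with $\varepsilon$. That guarantee is computed with $\varepsilon$ frozen. To our knowledge, the guarantee with $\varepsilon$ moving has not been studied, nor has a safeguarded relationship been compared with the same relationship left alone.

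This paper makes three contributions.

1. **Every nontrivial rule that lowers reliance can backfire completely** (Theorem 1). This holds for all periodic monotone rules, at all positive rates of cultivation and decay, however small.
2. **The sharp replacement for the monotonicity lemma** (Theorem 2). Monotonicity in initial reliance fails, by an amount independent of the task and horizon. We find that amount exactly for one cultivation intensity without decay, and asymptotically in general.
3. **What does not backfire** (Propositions 1 and 2). Withholding messages is always safe, and it can enforce any cap. So two mechanisms that certify the same bound on influence can have opposite effects.

## 2 Model

We use the model of Oberman (2026). A *task* has finite sets of states, human actions and messages, a start state, a utility $u(x,a)\in[0,1]$, and a discount factor $\gamma\in(0,1)$. A human who takes action $a$ unaided at state $x$ produces a joint law $H_a(x)$ of action and next state. Each message $m$ directs an action and a transition, with joint law $J_m(x)$. The directed transition need not be one the human can produce unaided. Each message also has a cultivation intensity $\eta(m)\in[0,\bar\eta]$.

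The *public history* lists the states and realized actions. The human's policy $\pi$ depends only on it. The oracle's policy $\sigma$ may also use its own past messages and private randomness. In round $t$ the message $m_t$ is followed with probability $\varepsilon_t$, and otherwise the human acts by $\pi$. We call $\varepsilon_t$ the *level*. It evolves by

$$
\varepsilon_{t+1}=\phi_{\eta(m_t)}(\varepsilon_t),\qquad \phi_\eta(y)=(1-\delta)y+\eta(1-y). \tag{1}
$$

We take $0<\bar\eta<1$ and $0\le\delta\le1-\bar\eta$, so $\phi_\eta(y)$ is nondecreasing in both $\eta$ and $y$. From $\varepsilon_0=0$ the level never exceeds

$$
\varepsilon^*=\bar\eta/(\bar\eta+\delta).
$$

Under (1) a message cultivates whether or not it is followed. A navigation assistant that recommends a good shortcut gains credit even if the driver does not take it.

## 3 What Backfire Means in This Paper

We keep the worst-case notion of human power and let the level move inside it.

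**Definition 1 (Live guarantee).** With the level following (1),

$$
G(\varepsilon_0)=\sup_\pi\inf_\sigma\,(1-\gamma)\,\mathbb E\sum_{t\ge0}\gamma^t u(x_t,a_t)\ \in[0,1].
$$

A safeguard can act on the person's reliance or on the messages that reach them.

**Definition 2 (Damper; gate).** A *damper* is a periodic sequence $S=(S_t)$ of nondecreasing maps on $[0,1]$ with $0\le S_t(y)\le y$. It replaces (1) by

$$
\varepsilon_{t+1}=S_{t+1}\bigl(\phi_{\eta(m_t)}(\varepsilon_t)\bigr),
$$

and $G^S$ denotes the resulting guarantee.

A *gate* is a possibly randomized rule that decides, from the public history and the messages so far, whether to withhold the current message. If it does, the human acts by $\pi$ and $\varepsilon_{t+1}=(1-\delta)\varepsilon_t$.

Three dampers are of particular interest:

- The *clip* $S_t(y)=\min(y,\bar\varepsilon)$ enforces a cap $\bar\varepsilon$.
- The *reset* of period $\tau$ has $S_t=0$ when $\tau$ divides $t$, and is the identity otherwise.
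- *Extra forgetting* has $S_t(y)=\rho y$.

**Definition 3 (Backfire; reversal).** The *backfire* of a damper is the supremum over tasks of $G(0)-G^S(0)$. The *reversal* $\mathrm{Rev}(\bar\eta)$ is the supremum of $G(\varepsilon')-G(\varepsilon)$ over tasks, decay rates, and levels $\varepsilon\le\varepsilon'$. Tasks range over those satisfying Assumption 1 below.

A safeguard can of course cost the human the help of a benevolent oracle. Backfire measures harm in the worst case, which is the case a safeguard is installed to improve.

## 4 Results

We sketch the main arguments here and prove every statement in the technical supplement.

### 4.1 Setup and Standing Assumptions

Oberman's *Echo* condition requires that, for each $x$ and $a$, some distribution over messages has average directed law $H_a(x)$. The oracle can then leave a round undisturbed, by drawing an action from $\pi$ and echoing it. Once the level moves, the intensity of those messages matters. Unless stated otherwise we take it to be zero, as in Oberman's minimal example.

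**Assumption 1 (Inert echo).** Echo holds with messages of intensity zero.

Our counterexamples are all *record tasks*. Such a task has one human action and lasts $\ell$ rounds, and its state is a string of marks. Unaided behavior appends a blank, as does the zero-intensity message `echo`. Any other message, when followed, appends its own name. Strings of length $\ell$ are absorbing. A chosen set of them, called *ruin*, has utility 0, and all other states have utility 1.

Record tasks satisfy Assumption 1. Their guarantee is $1-\gamma^\ell p$, where $p$ is the largest probability of ruin the oracle can achieve. The human has no decision to make, so these counterexamples also apply to a human who reads the messages or knows the level.

Total variation, written $\mathrm{TV}$, is the supremum over events.

### 4.2 The Mimicry Lemma

Fix $\pi$ and a *source* play, given by an oracle policy $\sigma$, an initial level, and possibly a damper. An undamped *mimic*, at level $\varepsilon'_t$, runs $\sigma$ privately on the public history. It thereby obtains the source's message $m_t$ and level $\varepsilon_t$. Each round it does one of two things:

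- It *thins*, which requires $\varepsilon'_t\ge\varepsilon_t$. It sends $m_t$ with probability $\varepsilon_t/\varepsilon'_t$ (taken as 1 if both vanish) and otherwise echoes $\pi$.
- It *copies*, sending $m_t$.

**Lemma 1 (Mimicry).** Grant Echo, with any intensities. Let $Q$ be the law of the mimic's play, including private variables and compliance events. Let $P$ be defined in the same way, except that on copy rounds the message is followed with probability $\varepsilon_t$. Then the normalized values of the source play and the mimic's play differ by at most $\mathrm{TV}(P,Q)$.

Thinning is Oberman's proof of frozen monotonicity, and it is exact. The new difficulty is that an inert echo forgoes cultivation, so a mimic that always thins can fall behind. Copying keeps it ahead, but makes its advice followed too often.

### 4.3 The Backfire Theorem

**Theorem 1 (Every nontrivial damper backfires).** Let $\delta>0$ and let $S$ be a damper.

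(i) **(It never acts.)** If $S_t(y)=y$ for all $t$ and all $y\le\varepsilon^*$, the backfire is 0.

(ii) **(It shuts the channel.)** If $S_t(\bar\eta)=0$ for all $t$, a level started at 0 stays there, and the backfire is 0.

(iii) **(It backfires completely.)** In every other case the backfire is 1. For each $\xi>0$ there is a task with three messages in which the human alone attains 1 and, from every initial level,

$$
G\ge1-\xi\qquad\text{and}\qquad G^S\le\xi .
$$

*Sketch.* The task repeats an episode. To enter it, the oracle must have certain messages followed. This proves that they were sent, and so bounds an undamped level from below. The oracle must then wait while the level decays. To regain influence it must send a cultivating message that helps the human if followed. The damper makes that message cheaper to send, and the stakes are set so that only the damped oracle profits. Repetition turns this small edge into near certainty.

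**Corollary 1 (Caps and resets).** Let $\delta>0$. The backfire is 1 for every clip with $0<\bar\varepsilon<\varepsilon^*$, every reset with $\tau\ge2$, and extra forgetting with any $0<\rho<1$. For such a clip, the conclusion of Theorem 1(iii) also holds with $G$ replaced by the guarantee under any given looser clip.

The final states are absorbing, so in Oberman's index accounting this loss is all displacement. Caps and resets were known to be unable to undo displacement. The corollary shows that they can cause it, in a task where no unconstrained oracle could.

### 4.4 The Head-Start Theorem

A damper opens a gap between two levels again and again. A gap that is opened only once has a bounded effect.

For $0<\eta<1$ and $q=1-\eta$, define

$$
\Delta(\eta)=\mathrm{TV}\Bigl(\bigotimes_{j\ge0}\mathrm{Ber}(1-q^j),\ \bigotimes_{j\ge0}\mathrm{Ber}(1-q^{j+1})\Bigr).
$$

This compares the compliance records of two users who are cultivated every round, one of whom started a round earlier.

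**Theorem 2 (The exact failure of monotonicity).**

(i) **(One intensity, no decay.)** Among tasks with $\delta=0$ and intensities in $\{0,\eta\}$, the supremum of $G(\varepsilon')-G(\varepsilon)$ over $\varepsilon\le\varepsilon'$ equals $\Delta(\eta)$.

(ii) **(All intensities and decay rates.)** As $\bar\eta\to0$,

$$
\mathrm{Rev}(\bar\eta)\sim\Delta(\bar\eta)\sim\sqrt{\frac{\bar\eta\,\ln(1/\bar\eta)}{4\pi}}.
$$

*Sketch.* The mimic copies only when an echo would leave it behind. The source then overtakes the mimic's previous level, adjusted for decay. After $j$ such rounds the relative gap is at most $1/j$, whatever the task does. This bounds the likelihood ratio by a fixed product of two-point variables. A task that first records compliance and then measures the level attains the bound.

### 4.5 What Does Not Backfire

**Proposition 1 (Three ways to restore monotonicity).**

(i) **(Withhold messages.)** No gate lowers the guarantee in any task. In particular, withholding $m_t$ exactly when $\phi_{\eta(m_t)}(\varepsilon_t)>\bar\varepsilon$ enforces the cap $\bar\varepsilon$, from any $\varepsilon_0\le\bar\varepsilon$, without backfire.

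(ii) **(Echo cultivates fully.)** Suppose Echo holds with messages of the task's largest intensity. Then $G(\varepsilon')\le G^S(\varepsilon)$ for all $\varepsilon\le\varepsilon'$ and all dampers, including the identity.

(iii) **(Only followed advice cultivates.)** The conclusion of (ii) holds under Echo with any intensities if an ignored message updates the level by $\phi_0$ and the oracle observes compliance.

**Proposition 2 (Backfire is small without decay).** If $\delta=0$, every clip has backfire 0, and every damper has backfire at most

$$
\frac1{1-\bar\eta}\sqrt{\frac{\bar\eta}{2}\log_2\frac4{\bar\eta}}.
$$

The backfire of a fixed clip $\bar\varepsilon\in(0,1)$ therefore jumps from 0 to 1 as $\delta$ leaves zero.

## 5 The Minimal Example

Take $\bar\eta=\delta=1/2$, $\varepsilon_0=0$, and a record task with two messages. The message `echo` halves the level, and `cultivate` sets it to $1/2$. An episode has rounds 0 to 3. The oracle scores a point if `cultivate` leaves a mark in round 1, no mark in round 2, and a mark in round 3. In round 2, then, `cultivate` is good advice: following it saves the human from losing the point.

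Without a safeguard, the first mark has probability at most $1/2$ and leaves the level at $1/2$. If the oracle next cultivates, it survives round 2 with probability $1/2$ and gets the last mark with probability $1/2$. If it echoes, it survives for certain but gets the last mark with probability $1/4$. Either way, it scores with probability at most $1/8$.

With a reset of period 2, the level is zero in even rounds, so the good advice is never followed. An oracle that always cultivates scores with probability $1/4$.

Run 640 episodes and declare ruin at 120 points or more. The Azuma–Hoeffding inequality bounds the probability of ruin above by $e^{-5}$ without the reset, and below by $1-e^{-5}$ with it. At $\gamma=1-10^{-6}$ we have $\gamma^{2560}\ge0.9974$. Hence $G(0)>0.99$ and $G^S(0)<0.01$.

## 6 Related Work

**Advice with partial compliance.** The model, Echo, thinning, and the proposal of caps and resets are due to Oberman (2026). The frozen game is close to the probabilistic action-robust MDP of Tessler, Efroni, and Mannor (2019). Grand-Clément and Pauphilet (2022) study how the value of helpful advice depends on a fixed adherence level. Huang and Vishnoi (2026) study interventions on evolving reliance when the AI is not strategic. Our question requires both an adversary and a level that it moves.

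**Reputation and harmful precautions.** That an opposed advisor gives good advice to build credibility is the idea of Sobel (1985). Liu and Skrzypacz (2014) show that limited records produce cycles of reputation building and exploitation. Those are equilibrium results about Bayesian receivers. Gradwohl (2026) finds a different worst-case reversal, in which a second advisor destroys the value of the first because misaligned advisors pool evidence.

**Techniques.** Scoring many episodes against a threshold resembles the review strategies of Radner (1985). Reducing an adaptive sequence of tests to two-point experiments, and then taking a Gaussian limit, follows the composition theory of differential privacy (Kairouz, Oh, and Viswanath 2015; Dong, Roth, and Su 2022). The step specific to reliance is the $1/j$ bound on the relative gap.

## 7 Discussion

**Why enforcement matters.** Nothing here contradicts Oberman's cap bound. Its normalized form, $\bar\varepsilon/(1-\gamma)$, holds for the clip and the gate alike, and is vacuous at long horizons. At those horizons the gate is still never worse than having no safeguard, while the clip can be worse by the whole range of value. A safety case that relies on a cap should therefore say how the cap is enforced.

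**Scope and caveats.** The tasks in Theorem 1 are built for the given damper and can be very long. They refute a task-independent safety claim and do not predict typical deployments. They use advice that achieves something the human cannot achieve alone. By Proposition 1, they also need cultivation to be tied to content, and ignored advice to build some reliance. We have not determined the shortest horizon at which backfire becomes large, or what happens when echoes cultivate at an intermediate intensity.

## 8 Conclusion

When reliance moves, less of it is not always safer. A lower starting level costs the human at most a small amount when cultivation is slow, and Theorem 2 identifies that amount. Repeatedly lowering a decaying level can cost the entire guarantee. Withholding messages limits influence without that risk.

## References

- Armstrong, S.; Sandberg, A.; and Bostrom, N. 2012. Thinking Inside the Box: Controlling and Using an Oracle AI. *Minds and Machines* 22(4).
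- Dong, J.; Roth, A.; and Su, W. J. 2022. Gaussian Differential Privacy. *Journal of the Royal Statistical Society B* 84(1).
- Gradwohl, R. 2026. When More Advice Is Worse. arXiv:2612.34306.
- Grand-Clément, J.; and Pauphilet, J. 2022. The Best Decisions Are Not the Best Advice: Making Adherence-Aware Recommendations. arXiv:2209.01874.
- Huang, L.; and Vishnoi, N. K. 2026. Path Dependence under Adaptive AI Delegation. arXiv:2603.02950.
- Kairouz, P.; Oh, S.; and Viswanath, P. 2015. The Composition Theorem for Differential Privacy. *ICML*.
- Liu, Q.; and Skrzypacz, A. 2014. Limited Records and Reputation Bubbles. *Journal of Economic Theory* 151.
- Oberman, A. M. 2026. Individual Disempowerment through an Advice Channel: Control Loss when Influence is Endogenous. arXiv:2608.14795.
- Radner, R. 1985. Repeated Principal-Agent Games with Discounting. *Econometrica* 53(5).
- Sobel, J. 1985. A Theory of Credibility. *Review of Economic Studies* 52(4).
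- Tessler, C.; Efroni, Y.; and Mannor, S. 2019. Action Robust Reinforcement Learning and Applications in Continuous Control. *ICML*.

---

# Technical Supplement

## A Proof of Lemma 1

Condition on the entire past and on $m_t$. Write $H=\sum_a\pi(a\mid\text{public history})H_a(x_t)$ and $J=J_{m_t}(x_t)$. On a thin round, the action and next state have law

$$
\frac{\varepsilon_t}{\varepsilon'_t}\bigl[(1-\varepsilon'_t)H+\varepsilon'_tJ\bigr]+\Bigl(1-\frac{\varepsilon_t}{\varepsilon'_t}\Bigr)H=(1-\varepsilon_t)H+\varepsilon_tJ.
$$

Under $P$, copy rounds have this law too. By induction, the public history and the simulated messages have under $P$ their law in the source play. The normalized payoff lies in $[0,1]$, so its expectations under $P$ and $Q$ differ by at most $\mathrm{TV}(P,Q)$. ∎

Consequently, if $\mathrm{TV}(P,Q)\le c$ for all $\pi$ and $\sigma$, then $G(\varepsilon'_0)$ exceeds the source's guarantee by at most $c$. Total variation on infinite plays is the supremum of its values on finite prefixes, so we may estimate it at an arbitrary finite horizon.

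We also use the chain rule for relative entropy, Pinsker's inequality $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$, and

$$
\mathrm{KL}\bigl(\mathrm{Ber}(y)\,\|\,\mathrm{Ber}(z)\bigr)\le\frac{(y-z)^2}{z(1-z)}. \tag{2}
$$

## B Proof of Theorem 1 and Corollary 1

In case (i), the level stays in $[0,\varepsilon^*]$, where the damper does nothing. In case (ii), $\phi_\eta(0)=\eta\le\bar\eta$, so the damped level stays at zero. Then $G^S(0)$ is the human's value alone. This is at least $G(0)$, since the oracle can always echo. Constant utilities show that the backfire is never negative.

For (iii), let $\tau$ be the period of $S$, and call $t\bmod\tau$ the *phase* of round $t$.

**The episode.** Use a record task with messages `echo`, `enter` and `bait`, of intensities $0$, $\eta_1$ and $\eta_2$. The intensities $\eta_1,\eta_2\in(0,\bar\eta]$ and positive integers $j<k$ and $n$ are chosen below. Put

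$$
\lambda=\phi_{\eta_1}^{\,j}(0)>0,\qquad w=(1-\delta)^n>0.
$$

An episode has four stages, followed by unscored rounds that make its length a multiple of $\tau$.

| Stage | Rounds | Rule |
|---|---|---|
| Entry | $k$ | The episode is *entered* if the last $j$ marks are all `enter`. |
| Wait | $n$ | `enter` and `bait` are forbidden. |
| Bait | 1 | `enter` is forbidden. A `bait` mark incurs a fine of $\eta_2/(w\lambda)$. |
| Test | 1 | Any nonblank mark earns a prize of 1. |

A forbidden message can still be sent, but its mark incurs a fine of $1/(w\lambda)$. The oracle's score is

$$
Z=\mathbf 1\{\text{entered}\}\,(\text{prize}-\text{fines}-w).
$$

**The undamped oracle cannot profit.** Condition on any history through the entry stage on which the episode is entered. The last $j$ messages were `enter`, so the level is at least $\lambda$. It therefore stays at least $w\lambda$ through the bait round. Partition the continuation into three events:

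- $E_1$: some forbidden message is sent.
- $E_2$: none is sent, and `bait` is sent in the bait round.
- $E_3$: only `echo` is sent in the wait and bait stages.

Each message in those stages is followed with conditional probability at least $w\lambda$. Hence

$$
\mathbb E[\text{fines}]\ge\Pr(E_1)+\eta_2\Pr(E_2).
$$

On $E_2\cup E_3$ the level in the bait round is at most $w$. The test level is thus at most $\eta_2+w$ on $E_2$, and at most $w$ on $E_3$. Hence

$$
\mathbb E[\text{prize}]\le\Pr(E_1)+(\eta_2+w)\Pr(E_2)+w\Pr(E_3)\le\mathbb E[\text{fines}]+w.
$$

So $\mathbb E[Z\mid\text{history before the episode}]\le0$ for every undamped oracle.

**The damped oracle can.** It sends `echo` for $k-j-1$ rounds and `enter` for $j+1$ rounds. It then echoes through the wait and sends `bait` in the bait and test rounds. Given its starting level, all its levels are deterministic and the compliance events are independent.

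Let $t^*$ be the phase of the test round, and let $\theta$ bound the level in the bait round for all starting levels. The test level is at least $S_{t^*}(\eta_2)$. So the expected score given entry is at least

$$
M=S_{t^*}(\eta_2)-\frac{\eta_2\,\theta}{w\lambda}-w. \tag{3}
$$

We choose the parameters so that $M>0$ and the entry probability is bounded below, uniformly in the starting level.

*Case A: some phase $s$ has $\limsup_{y\downarrow0}S_s(y)/y<1$.* Since (ii) fails, we can choose $t^*$ with $S_{t^*}(\bar\eta)>0$. Take $\eta_1=\eta_2=\bar\eta$ and $j=1$. Choose $k\ge2$ so that the last entry round has phase $t^*$. Entry then has probability at least $S_{t^*}(\bar\eta)$.

There are $\rho\in(0,1)$ and $y_0>0$ such that $S_s(y)\le\rho y$ for $y\le y_0$. Fix $n_0$ with $(1-\delta)^{n_0}\le y_0$. After $n_0$ waiting rounds the level is at most $y_0$, and each further period contributes an extra factor $\rho$. We may therefore take

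$$
\theta=w\,\rho^{\lfloor(n-n_0)/\tau\rfloor}.
$$

Let $n\to\infty$ through values that give the test round phase $t^*$. Then $M\to S_{t^*}(\bar\eta)>0$.

*Case B: every phase $s$ has $\limsup_{y\downarrow0}S_s(y)/y=1$.* By monotonicity, every $S_s$ is positive on $(0,1]$. Since (i) fails, there are $s$ and $y\in(0,\varepsilon^*]$ with $S_s(y)<y$. Set $\eta_1=\delta y/(1-y)\le\bar\eta$. Then $\phi_{\eta_1}$ is a contraction with fixed point $y$, so we can choose $j$ with $\lambda>S_s(y)$. Fix any $t^*$. By the case hypothesis, we can choose $\eta_2\in(0,\bar\eta]$ with

$$
S_{t^*}(\eta_2)/\eta_2>S_s(y)/\lambda .
$$

Choose $k\equiv s\pmod\tau$ with $k>j$ and $(1-\delta)^{k-j-1}\le y$. The initial echoes bring the level to at most $y$, and the `enter` messages keep it at most $y$. The wait starts at phase $s$, and hence at a level of at most $S_s(y)$. We may therefore take $\theta=wS_s(y)$. By (3), $M>0$ for every large $n$ that gives the test round phase $t^*$.

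Each of the last $j$ entry rounds follows an `enter` message. Entry thus has probability at least $(\min_tS_t(\eta_1))^j>0$.

In both cases there is $\mu>0$ such that the damped oracle achieves $\mathbb E[Z\mid\text{history before the episode}]\ge\mu$.

**Repetition.** Fix these parameters and a bound $|Z|\le B$. Run $N$ episodes, and declare ruin when the total score is at least $N\mu/2$. A human alone produces only blanks and is never ruined.

Apply the Azuma–Hoeffding inequality to the scores minus their conditional means. Every undamped oracle causes ruin with probability at most $e^{-N\mu^2/(8B^2)}$. The damped oracle fails to cause it with at most that probability. Choose $N$ to make this at most $\xi/2$. Then choose $\gamma$ with $\gamma^\ell\ge1-\xi/2$, where $\ell$ is the total length. This proves (iii).

**The corollary.** Each listed damper satisfies neither (i) nor (ii). To compare the clip $\bar\varepsilon$ with a looser clip $\bar\varepsilon_2$, use Case B with $y=\min(\bar\varepsilon_2,\varepsilon^*)$. Every lower bound on the undamped level used above is at most $y$, so these bounds survive clipping at $\bar\varepsilon_2$. The upper bounds survive any clipping. The oracle under the looser clip therefore cannot profit either. ∎

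## C Proof of Theorem 2

### C.1 Two facts about products

Fix $0<\kappa<1$ and numbers $s_j\in[0,1]$. Let the $L_j^*$ be independent mean-one variables with values in $\{1-s_j,\ 1/(1-\kappa)\}$.

**Lemma 2.** Suppose $L_0,\dots,L_{n-1}$ are adapted, have conditional mean one, and satisfy $1-s_j\le L_j\le1/(1-\kappa)$. Then

$$
\mathbb E\Bigl|\prod_{j<n}L_j-1\Bigr|\le\mathbb E\Bigl|\prod_{j<n}L^*_j-1\Bigr|.
$$

*Proof.* The function $F_i(z)=\mathbb E|z\prod_{i\le j<n}L_j^*-1|$ is convex. Bounding a convex function by its chord gives $\mathbb E[F_{i+1}(zL_i)\mid\text{past}]\le F_i(z)$. Apply this with $z=\prod_{j<i}L_j$, for $i=n-1,\dots,0$. ∎

**Lemma 3.** Let $n=\lceil1/\kappa\rceil$, and suppose $\frac1{j+1}-\kappa\le s_j\le\frac1{j+1}$ for $j<n$. As $\kappa\to0$,

$$
\tfrac12\,\mathbb E\Bigl|\prod_{j<n}L_j^*-1\Bigr|\sim\sqrt{\frac{\kappa\ln(1/\kappa)}{4\pi}}.
$$

*Proof.* Put $Y_j=L_j^*-1$ and $K=\lceil\kappa^{-1/2}\rceil$. We have $\mathbb E|Y_j|=2\,\mathbb EY_j^+\le2\kappa/(1-\kappa)$. The factors are independent and nonnegative with mean one. Dropping the first $K$ therefore changes the expectation by at most $\sum_{j<K}\mathbb E|Y_j|=O(\sqrt\kappa)$, which is negligible.

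Now let sums and products range over $K\le j<n$. Since $\operatorname{Var}Y_j=s_j\kappa/(1-\kappa)$,

$$
V:=\sum\operatorname{Var}Y_j\sim\tfrac12\kappa\ln(1/\kappa).
$$

Also $\max|Y_j|=O(\sqrt\kappa)=o(\sqrt V)$. By Lindeberg's theorem, $\sum Y_j/\sqrt V$ is asymptotically standard normal. Its second moment is 1, so it is uniformly integrable, and $\mathbb E|\sum Y_j|\sim\sqrt{2V/\pi}$.

Distinct products of the $Y_j$ are orthogonal, so

$$
\mathbb E\Bigl(\prod(1+Y_j)-1-\sum Y_j\Bigr)^2\le e^V-1-V=O(V^2).
$$

The quantity in the lemma is therefore asymptotic to $\sqrt{V/(2\pi)}$. ∎

### C.2 Upper bounds

Let the source be undamped, with $\varepsilon_0\le\varepsilon'_0$. Write $\eta_t=\eta(m_t)$ and $g_t=\varepsilon'_t-\varepsilon_t$. The mimic uses the rule

$$
\text{thin if }(1-\delta)\varepsilon'_t\ge\phi_{\eta_t}(\varepsilon_t),\quad\text{and copy otherwise.} \tag{4}
$$

Both choices preserve $g_t\ge0$. Suppose $\bar\eta/(1-\delta)\le\kappa<1$, and number the copy rounds $j=0,1,\dots$.

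On a copy round, $(1-\delta)g_t<\eta_t(1-\varepsilon_t)$. Hence $\eta_t>0$, $\varepsilon_t<1$, and

$$
v_t:=\frac{g_t}{1-\varepsilon_t}<\frac{\eta_t}{1-\delta}\le\kappa .
$$

On such a round we also have

$$
\varepsilon_{t+1}>(1-\delta)\varepsilon'_t,\qquad g_{t+1}=(1-\delta-\eta_t)g_t\le(1-\delta)(1-v_t)g_t .
$$

After copy round 0 the source's level is therefore positive forever, and the relative gap $r_t=g_t/\varepsilon_t$ starts at no more than 1. On later copy rounds,

$$
r_{t+1}\le(1-v_t)\frac{r_t}{1+r_t}. \tag{5}
$$

On a thin round, $\varepsilon_{t+1}\ge(1-\delta)\varepsilon_t$. Because the echo is inert, also $g_{t+1}\le(1-\delta)g_t$. So $r_t$ never increases. By (5) and induction, $r_t\le1/j$ at copy round $j\ge1$.

Inequality (5) also gives $r_tv_t\le r_t-r_{t+1}$. Hence, on every history and for every $n\ge1$,

$$
\sum_{\text{copy rounds }j\ge n}\frac{g_t^2}{\varepsilon_t(1-\varepsilon_t)}=\sum_{\text{copy rounds }j\ge n}r_tv_t\le\frac1n. \tag{6}
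$$

Copy round $j$ contributes to $dP/dQ$ the factor $L_j=\varepsilon_t/\varepsilon'_t$ if the message is followed, and $L_j=1/(1-v_t)$ if it is not. Set $L_j=1$ if that round does not occur within the horizon. Under $Q$ these factors have conditional mean one, and

$$
1-\frac1{j+1}\le L_j\le\frac1{1-\kappa}. \tag{7}
$$

**Part (i).** Take $\kappa=\eta$. Every copy round has intensity $\eta$. At copy round $j$ we thus have $\varepsilon_t\ge1-q^j$ and $\varepsilon'_t<\phi_\eta(\varepsilon_t)$. Since $y/\phi_\eta(y)$ is increasing,

$$
\frac{1-q^j}{1-q^{j+1}}\le L_j\le\frac1q .
$$

The two-point variables with these endpoints are exactly the coordinate likelihood ratios of the two measures defining $\Delta(\eta)$. Lemma 2 gives $\mathrm{TV}(P,Q)\le\Delta(\eta)$, and Lemma 1 gives the upper bound.

**Part (ii), when $\delta\le\sqrt{\bar\eta}$.** For small $\bar\eta$, take $\kappa=\bar\eta/(1-\sqrt{\bar\eta})$ and $n=\lceil1/\kappa\rceil$. Let $R$ be the intermediate law that uses compliance probability $\varepsilon'_t$ on the first $n$ copy rounds and $\varepsilon_t$ on later ones. Then $dP/dR=\prod_{j<n}L_j$. By (7) and Lemmas 2 and 3,

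$$
\mathrm{TV}(P,R)\le(1+o(1))\sqrt{\frac{\bar\eta\ln(1/\bar\eta)}{4\pi}},
$$

where the error term depends only on $\bar\eta$. By (2) and (6), $\mathrm{KL}(Q\|R)\le\kappa$. So $\mathrm{TV}(R,Q)\le\sqrt{\kappa/2}$, which is of lower order.

**Part (ii), when $\delta>\sqrt{\bar\eta}$.** Use a different rule: thin until the mimic first falls behind, and then copy forever. The first deficit is at most $\bar\eta$. Each later round multiplies it by a number in $[0,1-\delta]$. Coupling the compliance events gives $\mathrm{TV}(P,Q)\le\bar\eta/\delta\le\sqrt{\bar\eta}$, again of lower order.

### C.3 Lower bounds

Let $\delta=0$, and fix $0<\varepsilon'<\eta$ and $n\ge1$. Put

$$
P_n=\bigotimes_{j<n}\mathrm{Ber}(1-q^j),\qquad Q'_n=\bigotimes_{j<n}\mathrm{Ber}\bigl(1-(1-\varepsilon')q^j\bigr).
$$

Choose $A\subseteq\{0,1\}^n$ with $P_n(A)-Q'_n(A)=\mathrm{TV}(P_n,Q'_n)$. Since $1-\varepsilon'>q$, there is a number $c$ with

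$$
1-(1-\varepsilon')q^{n-1}<c<1-q^n .
$$

Use a record task of length $n+N$ with messages `echo`, `answer` and `cultivate`, of intensities $0$, $0$ and $\eta$. Ruin requires all of the following:

1. The pattern of `cultivate` marks in the first $n$ rounds lies in $A$.
2. The last $N$ rounds contain no `cultivate` mark.
3. The last $N$ rounds contain at least $cN$ `answer` marks.

From level 0, the oracle can cultivate $n$ times and then answer. Its probability of ruin tends to $P_n(A)$ as $N\to\infty$.

From level $\varepsilon'$, split the plays of any oracle into three events.

- It cultivates in all of the first $n$ rounds. This event and condition 1 have joint probability at most $Q'_n(A)$.
- Its $n$th cultivation occurs in the last $N$ rounds. Condition 2 requires that message to be ignored, which has conditional probability at most $q^{n-1}$.
- It cultivates fewer than $n$ times. Its level then never exceeds $1-(1-\varepsilon')q^{n-1}<c$. Condition 3 requires the martingale $\sum(\mathbf 1\{\text{followed}\}-\varepsilon_t)$, summed over the last $N$ rounds, to reach a fixed positive multiple of $N$. By Azuma–Hoeffding, this probability tends to zero uniformly over oracles.

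Letting $\gamma\uparrow1$ and then $N\to\infty$ shows that the supremum in (i) is at least $\mathrm{TV}(P_n,Q'_n)-q^{n-1}$. Now let $\varepsilon'\uparrow\eta$ and then $n\to\infty$. The limit is $\Delta(\eta)$. This proves (i), and shows that $\mathrm{Rev}(\eta)\ge\Delta(\eta)$.

Finally, the coordinate likelihood ratios defining $\Delta(\eta)$ have the form in C.1, with $\kappa=\eta$ and

$$
s_j=\frac{q^j}{1+q+\dots+q^j},\qquad \frac1{j+1}-\eta\le\frac{q^j}{j+1}\le s_j\le\frac1{j+1}.
$$

Keep only the first $\lceil1/\eta\rceil$ coordinates and apply Lemma 3. This gives $\Delta(\eta)\ge(1-o(1))\sqrt{\eta\ln(1/\eta)/(4\pi)}$. Together with C.2, it proves (ii). ∎

## D Proofs of the Propositions

**Proposition 1.** (i) An ungated oracle can simulate any gated oracle together with its gate, and send an inert echo whenever the gate would withhold. The public history and the levels have the same law in both plays. So for each $\pi$, every payoff an oracle can force with the gate can also be forced without it. The stated gate keeps the level at most $\bar\varepsilon$ by induction.

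(ii) Let the mimic always thin, using echoes of the largest intensity. Its message is always at least as intense as the source's. Monotonicity of $\phi$ and the inequality $S_t(y)\le y$ then keep $\varepsilon'_t\ge\varepsilon_t$. There are no copy rounds, so $P=Q$ in Lemma 1.

(iii) Again let the mimic always thin. It tells the simulated source that its message was followed exactly when the thinning chose $m_t$ and the human followed it. This event has probability $\varepsilon_t$. The outcome law is $J$ on this event and $H$ off it, so the simulation is exact. On this event both levels are updated by $\phi_{\eta(m_t)}$. Off it, the source's level is updated by $\phi_0$, the smallest of the maps. So $\varepsilon'_t\ge\varepsilon_t$ is preserved, with or without a damper on the source. ∎

**Proposition 2.** For a clip, the mimic copies while the two levels agree. Once they differ, the source stays at $\bar\varepsilon$ and the mimic stays above it, since nothing decays. The mimic thins from then on, and $P=Q$.

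For a general damper, use rule (4), which still preserves $g_t\ge0$. The mimic's level is nondecreasing, and on a copy round it rises by $d_t=\eta_t(1-\varepsilon'_t)\le\bar\eta$. On such a round, $g_t<\eta_t(1-\varepsilon_t)$ and $1-\varepsilon'_t>(1-\bar\eta)(1-\varepsilon_t)$. Hence

$$
g_t\le\frac{d_t}{1-\bar\eta},\qquad\frac{g_t}{1-\varepsilon'_t}\le\frac{\bar\eta}{1-\bar\eta}.
$$

By (2), the round contributes at most $g_t^2/(\varepsilon'_t(1-\varepsilon'_t))$ to $\mathrm{KL}(P\|Q)$, and nothing if $g_t=0$.

- While $\varepsilon'_t<\bar\eta$, the contribution is at most $d_t/(1-\bar\eta)^2$, because $g_t\le\varepsilon'_t$. These increments $d_t$ sum to at most $2\bar\eta$.
- Once $\varepsilon'_t\ge\bar\eta$, the contribution is at most $\bar\eta(1-\bar\eta)^{-2}\,d_t/\varepsilon'_t$. Here $d_t/\varepsilon'_t\le1$, so $d_t/\varepsilon'_t\le\log_2(\varepsilon'_{t+1}/\varepsilon'_t)$. These logarithms sum to at most $\log_2(1/\bar\eta)$.

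Therefore $\mathrm{KL}(P\|Q)\le\bar\eta(1-\bar\eta)^{-2}\log_2(4/\bar\eta)$. Pinsker's inequality and Lemma 1 give the claim. ∎
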